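# Designing Low-Dimensional Convex Surrogates: Optimal Hardness of Approximating the Calibration Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex calibration dimension of a loss is the least number of real outputs that a consistent convex surrogate needs. Ramaswamy and Agarwal (2016) asked for a generic procedure that designs a surrogate of this minimal dimension. Finocchiaro et al. (2019) asked the same question for polyhedral embeddings. We show that no polynomial-time procedure comes close unless P = NP. For every $\varepsilon>0$, it is NP-hard to tell whether a loss on $n$ labels embeds in $n^{\varepsilon}$ dimensions or requires $n^{1-\varepsilon}$ dimensions of every calibrated convex surrogate. This holds even when the loss is a metric with distances 1 and 2. The exponent is optimal, since $n-1$ dimensions always suffice. We also show that checking whether a given surrogate is calibrated is coNP-hard, and that deciding whether $d$ dimensions suffice is co-W[1]-hard in the parameter $d$.

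## 1 Introduction

Consider a classification problem with a million labels. A convex surrogate that is consistent for the 0-1 loss must learn 999,999 real-valued functions (Ramaswamy and Agarwal, 2016). Now allow the classifier to abstain at half the price of a mistake. Twenty functions are then enough (Ramaswamy et al., 2018). The two loss matrices have the same rank and differ by a single prediction. A practitioner with a new loss matrix would like to know which of the two it resembles.

Ramaswamy and Agarwal (2016) formalized this question through the *convex calibration dimension*. They bounded it from above by the rank of the loss and from below by a quantity that counts independent ties between optimal predictions. They also raised the problem of finding a generic way to build a calibrated surrogate of minimal dimension. Finocchiaro et al. (2019) showed how to turn any finite loss into a calibrated polyhedral surrogate by embedding its predictions, and asked how to do so in the fewest dimensions.

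Both questions have remained open. The general constructions use about as many dimensions as the rank of the loss, which can be exponentially wasteful. Better surrogates have been found one loss at a time. To the best of our knowledge, neither a nontrivial approximation algorithm nor a hardness result was known.

In this work, we answer both questions in the negative for efficient procedures, assuming P ≠ NP. Estimating all class probabilities takes $n-1$ dimensions, so it is within a factor $n$ of optimal. We prove that guaranteeing a factor $n^{1-\varepsilon}$ is NP-hard. The main step is an upper bound. We attach a partial truth assignment to each label and charge extra for confusing labels that disagree. Under any label distribution, opposing literals cancel, and only a short list of labels needs exact treatment. We construct one low-dimensional surrogate that handles all such lists at once. Its dimension is governed by the largest number of labels that one assignment satisfies, which is hard to approximate.

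## 2 Related Work

Calibration was developed as a criterion for consistency by Bartlett et al. (2006) and Tewari and Bartlett (2007), among others. The closest works to ours are those of Ramaswamy and Agarwal (2016) and Finocchiaro et al. (2019, 2020, 2024). We use the lower bound for the 0-1 loss from the former and the passage from embeddings to calibration from the latter. Finocchiaro et al. (2020) characterize embeddability in each dimension and derive necessary conditions in the form of a quadratic feasibility program. These do not give a polynomial-time algorithm for the minimal dimension.

Ramaswamy et al. (2013) construct surrogates for low-rank losses. Agarwal and Agarwal (2015) and Finocchiaro et al. (2021) study the dimension through property elicitation. Nueve et al. (2024) reduce it by restricting the label distribution. Zhang (2026a,b) determines its order for the multi-label F1 and Jaccard losses. These works bound the dimension, whereas we study the cost of finding it.

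Several of our tools are classical. The conflict graph on partial assignments is that of Feige et al. (1996), and we amplify it by a graph product, as in Berman and Schnitger (1992). Isolating an element from a short list with polynomial hashes goes back to Kautz and Singleton (1964); see also DeVore (2007). Making a smooth function convex by adding a quadratic is a standard device (Hartman, 1959).

## 3 Background, Problem Formulation, and Approach

### 3.1 Calibration and Embeddings

Let $\mathcal Y$ be a set of $n\ge2$ labels, $\mathcal T$ a finite set of predictions, and $\ell:\mathcal T\times\mathcal Y\to\mathbb R_+$ a loss. Write $\Delta$ for the set of distributions on $\mathcal Y$. For $p\in\Delta$, let
$$\ell(t,p)=\sum_y p_y\,\ell(t,y),\qquad \ell^*(p)=\min_t\ell(t,p),\qquad \mathsf{Opt}(p)=\operatorname*{argmin}_t\ell(t,p).$$
A *convex surrogate* of dimension $d$ consists of a convex set $\mathcal C\subseteq\mathbb R^d$ and convex functions $\psi_y:\mathcal C\to\mathbb R_+$, one for each label. Its risk is $\psi(u,p)=\sum_yp_y\psi_y(u)$.

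**Definition 1.** The surrogate is *calibrated* for $\ell$ if there is a link $\mathsf{pred}:\mathcal C\to\mathcal T$ such that, for every $p\in\Delta$,
$$\inf_{u:\ \mathsf{pred}(u)\notin\mathsf{Opt}(p)}\psi(u,p)>\inf_{u}\psi(u,p).$$
The least dimension of a calibrated convex surrogate is $\mathsf{CCdim}(\ell)$.

A surrogate is *polyhedral* if $\mathcal C=\mathbb R^d$ and each $\psi_y$ is a maximum of finitely many affine functions.

**Definition 2.** A polyhedral surrogate *embeds* $\ell$ if there is an injection $\varphi:\mathcal T\to\mathbb R^d$ such that

- $\psi_y(\varphi(t))=\ell(t,y)$ for all $t,y$;
- for all $p$ and $t$, the point $\varphi(t)$ minimizes $\psi(\cdot,p)$ if and only if $t\in\mathsf{Opt}(p)$.

The least dimension of such a surrogate is $\mathsf{Edim}(\ell)$.

We rely on the following published results.

**Theorem 1.**

- *(Ramaswamy and Agarwal, 2016) Every loss satisfies $\mathsf{CCdim}(\ell)\le n-1$, with equality for the 0-1 loss.*
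- *(Finocchiaro et al., 2019, 2024) A polyhedral surrogate that embeds $\ell$ is calibrated for $\ell$. Hence $\mathsf{CCdim}(\ell)\le\mathsf{Edim}(\ell)$.*

### 3.2 The Design Problem

The input is the full matrix of $\ell$, with rational entries. The task is to output a calibrated convex surrogate of small dimension. Our hardness results apply even to the task of outputting only the dimension, so the representation of the surrogate does not matter.

Let $\alpha(G)$ be the size of a largest independent set in a graph $G$. We reduce from the gap form of the inapproximability theorem for this quantity.

**Theorem 2** (Håstad, 1999; Zuckerman, 2007). *For every $\gamma\in(0,1/2)$, it is NP-hard to distinguish $\nu$-vertex graphs with $\alpha(G)\ge\nu^{1-\gamma}$ (the yes-instances) from those with $\alpha(G)\le\nu^{\gamma}$.*

### 3.3 Conflict Losses

Take $N\ge1$ variables with values in $[m]=\{1,\dots,m\}$. A *literal* is a pair $(i,\sigma)\in[N]\times[m]$. A *partial assignment* is a set of literals with at most one literal per variable. Each label $y$ carries a partial assignment $A_y$, and distinct labels may carry the same one. Let $c(t,y)$ be the number of variables to which $A_t$ and $A_y$ both give a value, with the two values different.

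**Definition 3.** The *conflict loss* has $\mathcal T=\mathcal Y$ and
$$\ell(t,y)=\mathbf 1[t\ne y]+\mathbf 1[c(t,y)>0].$$
The loss $\ell^\perp$ has one further prediction $\perp$, with constant cost $1-\delta$, where $\delta=1/(2n)$.

The conflict loss is a metric, because it is symmetric and its off-diagonal entries are 1 or 2. A full assignment *satisfies* $y$ if it contains $A_y$. The *agreement number* $K$ is the largest number of labels satisfied by one full assignment.

**Proposition 1.** *$\mathsf{CCdim}(\ell)\ge K-1$ and $\mathsf{CCdim}(\ell^\perp)\ge K-1$.*

All proofs are deferred to the Appendix. Proposition 1 holds because labels that agree form a copy of the 0-1 loss. We next show that, up to a polynomial in $K$, $N$ and $\log n$, there is no other obstruction to a small dimension.

### 3.4 Embedding Conflict Losses

**Assumption 1. Boolean variables and a blank label.** We have $m=2$, and some label carries the empty assignment.

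Under this assumption, each literal $\lambda$ has a unique opposite $\bar\lambda$. Given an integer $\bar K\ge1$, set
$$R=\bar K+8N^2,\qquad b=\lceil\log_2n\rceil,$$
and choose a prime $q\in[13N^2Rb,\,26N^2Rb]$. Give each label $t$ its own polynomial $P_t$ of degree less than $b$ over $\mathbb F_q$. For each literal $\lambda$ and each $\xi,\omega\in\mathbb F_q$, define
$$\iota_\lambda(t)=\mathbf 1[\lambda\in A_t],\qquad h_{\xi,\omega}(t)=\mathbf 1[P_t(\xi)=\omega].$$
Let $\varphi(t)$ be the vector of all the values $\iota_\lambda(t)$, $h_{\xi,\omega}(t)$ and $\iota_\lambda(t)h_{\xi,\omega}(t)$. Its dimension is
$$d=2N+(2N+1)q^2\le4000\,N^5(\bar K+8N^2)^2\lceil\log_2n\rceil^2. \tag{1}$$
Our surrogate is the value of a linear program:
$$\psi_y(u)=\min_{\mu\in\Delta}\Big\{\sum_t\mu_t\,\ell(t,y)+\Big\|u-\sum_t\mu_t\varphi(t)\Big\|_1\Big\},\qquad u\in\mathbb R^d. \tag{2}$$
It can be written down in time polynomial in $n$, $N$ and $\bar K$.

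**Theorem 3.** *If Assumption 1 holds and $K\le\bar K$, then the surrogate (2) embeds the conflict loss.*

The difficulty is that each label chooses its own $\mu$ in (2). The surrogate risk could therefore fall below $\ell^*(p)$. For each $p$, we exclude this by bounding every $\psi_y$ from below by an affine function.

**Casewise analysis of the labels.** Say that a literal *wins* if the labels containing it have more mass than the labels containing its opposite.

- **Labels whose literals all win.** Winning literals are consistent with one another, so there are at most $K$ such labels.
- **Labels that hold a large share of the mass of one literal.** There are at most $8N^2$ of these.
- **All other labels.** Each has a literal that does not win, and its own mass is small compared with the mass opposing that literal.

The hash features represent the loss exactly on the first two groups, at the price of small errors on the third. The product features confine these errors to predictions that have enough excess risk to absorb them.

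### 3.5 Hardness of Approximation

Given a graph $G=(V,E)$ on $\nu$ vertices and an integer $k$, we define a conflict loss $\ell_{G,k}$. It has a Boolean variable $X_{j,v}$ for each $j\in[k]$ and $v\in V$. Its labels are the blank label and all tuples $(v_1,\dots,v_k)\in V^k$. For every $j$, such a tuple sets $X_{j,v_j}$ to true and sets $X_{j,w}$ to false for each neighbor $w$ of $v_j$. The parameters are
$$n=\nu^k+1,\qquad N=k\nu,\qquad K=\alpha(G)^k+1. \tag{3}$$
For large $k$, the number of variables is a small power of the number of labels. Combining Proposition 1 and Theorem 3 gives our main result.

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$. Given a metric loss $\ell$ on $n$ labels with all distances between distinct labels in $\{1,2\}$, it is NP-hard to distinguish between*

- *$\mathsf{CCdim}(\ell)\ge n^{1-\varepsilon}$ (the yes-instances), and*
- *$\mathsf{Edim}(\ell)\le n^{\varepsilon}$.*

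*The reduction also outputs a polyhedral surrogate of the form (2). It embeds $\ell$ in the second case and is not calibrated for $\ell$ in the first.*

**Proposition 2.** *Fix $\varepsilon\in(0,1/2)$. The following hold even for the metrics of Theorem 4.*

1. *Unless P = NP, no polynomial-time algorithm always returns a number $\hat d$ with $\mathsf{CCdim}(\ell)\le\hat d\le n^{1-\varepsilon}\,\mathsf{Edim}(\ell)$.*
2. *Unless P = NP, no polynomial-time algorithm always returns a calibrated convex surrogate of dimension at most $n^{1-\varepsilon}\,\mathsf{Edim}(\ell)$.*
3. *It is coNP-hard to decide whether a polyhedral surrogate, given by linear programs, is calibrated for $\ell$.*
4. *Unless NP = coNP, there is no system of polynomial-size, efficiently checkable certificates that certifies every loss with $\mathsf{Edim}(\ell)\le n^\varepsilon$ and no loss with $\mathsf{CCdim}(\ell)\ge n^{1-\varepsilon}$.*

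**Insights from Theorem 4 and Proposition 2.** Part 2 lets the designer use any convex surrogate while competing only against embeddings. It therefore covers both design questions from the introduction. Part 1 covers every parameter between $\mathsf{CCdim}$ and $\mathsf{Edim}$, including the least dimension of a calibrated polyhedral surrogate. Part 4 shows that no efficiently verifiable sufficient condition, low rank being one example, captures all losses of small dimension.

### 3.6 Hardness for Small Dimensions

In Theorem 4 the dimension grows with $n$ in both cases. One might still hope for an algorithm that is fast whenever the answer is small. To rule this out, we need an upper bound that depends neither on $n$ nor on the alphabet size. Such a bound holds for $\ell^\perp$.

**Theorem 5.** *For every family of partial assignments to $N$ variables over any finite alphabet,*
$$K-1\le\mathsf{CCdim}(\ell^\perp)\le K+N.$$

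The surrogate spends one coordinate on each variable. Every label that assigns the variable pulls this coordinate toward its own value with unit force. A value backed by a clear majority then pins the coordinate exactly. The other $K$ coordinates measure the risks of the labels that agree with the pinned values.

**Proposition 3.** *Deciding whether $\mathsf{CCdim}(\ell)\le d$ for a given loss matrix is co-W[1]-hard with parameter $d$. Unless FPT = W[1], it cannot be done in time $f(d)$ times a polynomial in the input size, for any computable $f$.*

**Remark.** These are worst-case results about exact calibration. They do not exclude a design procedure with unrestricted running time. We also do not determine the complexity of deciding $\mathsf{CCdim}(\ell)\le d$ for a single fixed $d\ge2$.

## 4 Examples

The losses $\ell_{G,k}$ interpolate between the two problems from the introduction.

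**No edges.** No two labels conflict, so $\ell_{G,k}$ is the 0-1 loss. Here $K=n$ and Proposition 1 is tight.

**All edges.** Any two distinct tuples are at distance 2, and the blank label is at distance 1 from each of them. On distributions over tuples, this is twice the loss for abstaining at half price, with the blank label acting as abstention. Here $K=2$.

For a general graph, the size of the largest independent set decides which end the loss is close to.

## 5 Conclusion

We showed that the convex calibration dimension and the embedding dimension are NP-hard to approximate within $n^{1-\varepsilon}$, even for metrics with two distances. Unless P = NP, no efficient generic design procedure improves on the worst-case ratio of class probability estimation by a polynomial factor. Efficient design with better guarantees must therefore restrict the family of losses or relax exact calibration.

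## 6 Appendix

This section contains the proofs. Each statement is repeated before it is proved.

### 6.1 Proposition 1

**Proposition 1.** *$\mathsf{CCdim}(\ell)\ge K-1$ and $\mathsf{CCdim}(\ell^\perp)\ge K-1$.*

*Proof.* We may assume $K\ge2$. Let $\mathcal Y_0$ be a set of $K$ labels satisfied by one full assignment. No two of them conflict.

Let $p$ be supported on $\mathcal Y_0$. A prediction $t\in\mathcal Y_0$ has risk $1-p_t$, and the smallest of these risks is at most $1-1/n$. A label outside $\mathcal Y_0$ has risk at least 1, and $\perp$ has risk $1-1/(2n)$. For either loss, $\mathsf{Opt}(p)$ is therefore the set of modes of $p$.

Take a calibrated surrogate of dimension $d$ and keep only the functions $\psi_y$ with $y\in\mathcal Y_0$. Whenever the link outputs a prediction outside $\mathcal Y_0$, replace it by a fixed element of $\mathcal Y_0$. For $p$ supported on $\mathcal Y_0$, this can only shrink the set of points linked to non-optimal predictions. The result is calibrated for the 0-1 loss on $K$ labels, so $d\ge K-1$ by Theorem 1. ∎

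### 6.2 Theorem 3

We need three lemmas. Call a function $g:\mathcal Y\to\mathbb R$ *admissible* if
$$g(t)=\theta_0+\langle\theta,\varphi(t)\rangle\quad\text{with}\quad\|\theta\|_\infty\le\tfrac12.$$
We fix such a representation and write $\tilde g(u)=\theta_0+\langle\theta,u\rangle$. Let $D(u)$ be the $\ell_1$ distance from $u$ to the convex hull of the points $\varphi(t)$.

**Lemma 1.** *If $g$ is admissible and $g(t)\le\ell(t,y)$ for all $t$, then $\psi_y(u)\ge\tilde g(u)+D(u)/2$ for all $u\in\mathbb R^d$.*

*Proof.* Fix $\mu\in\Delta$ and put $u'=\sum_t\mu_t\varphi(t)$. Then
$$\sum_t\mu_t\ell(t,y)\ge\tilde g(u')\ge\tilde g(u)-\tfrac12\|u-u'\|_1.$$
Add $\|u-u'\|_1$ to both sides, use $\|u-u'\|_1\ge D(u)$, and minimize over $\mu$. ∎

Set $\eta=1/(12N^2R)$.

**Lemma 2.** *Let $S\subseteq\mathcal Y$ with $|S|\le R$. For every $y\in\mathcal Y$ there is a linear combination $e_y$ of the features $h_{\xi,\omega}$, with coefficients in $[0,\eta]$, such that*
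$$e_y(y)=1,\qquad e_y(t)=0\ \text{ for }t\in S\setminus\{y\},\qquad 0\le e_y(t)\le\eta\ \text{ for }t\ne y.$$

*Proof.* Let $Z$ be the set of $\xi\in\mathbb F_q$ such that $P_y(\xi)\ne P_s(\xi)$ for all $s\in S\setminus\{y\}$. Two distinct polynomials of degree less than $b$ agree at fewer than $b$ points. Hence $|Z|\ge q-Rb\ge12N^2Rb$. Define
$$e_y=\frac1{|Z|}\sum_{\xi\in Z}h_{\xi,P_y(\xi)}.$$
The two equalities follow from the definition of $Z$. For $t\ne y$ we have $e_y(t)\le b/|Z|\le\eta$. Each nonzero coefficient equals $1/|Z|\le\eta$. ∎

**Lemma 3.** *Suppose Assumption 1 holds and $K\le\bar K$. For every $p\in\Delta$ there are admissible functions $g_y$ such that, for all $t$ and $y$,*
$$g_y(t)\le\ell(t,y)\qquad\text{and}\qquad\sum_{y'}p_{y'}\,g_{y'}(t)\ge\ell^*(p).$$

*Proof.* Let $a_\lambda=\sum_yp_y\iota_\lambda(y)$ be the mass of the literal $\lambda$. Define
$$I_t=\sum_yp_y\mathbf 1[c(t,y)>0],\qquad J_t=\sum_yp_y\,c(t,y)=\sum_{\lambda\in A_t}a_{\bar\lambda}.$$
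Then $I_t\le J_t$ and $\ell(t,p)=1-p_t+I_t$. Put
$$H=1-\ell^*(p)=\max_t\,(p_t-I_t).$$
The blank label has $I_t=0$, so $H\ge0$.

**The short list.** A literal $\lambda$ wins if $a_\lambda>a_{\bar\lambda}$. Let $S_1$ be the set of labels all of whose literals win. Opposite literals cannot both win, so the winning literals extend to a full assignment. Thus $|S_1|\le K$.

Let $S_2$ be the set of labels $t$ such that $p_t>a_\lambda/(4N)$ for some $\lambda\in A_t$. Each of the $2N$ literals accounts for fewer than $4N$ such labels, so $|S_2|\le8N^2$.

Let $S=S_1\cup S_2$. Then $|S|\le R$, and Lemma 2 supplies functions $e_y$ for all $y\in\mathcal Y$.

We will take $g_y=1-w_y+f_y$, where $f_y$ is a lower bound on $\mathbf 1[c(\cdot,y)>0]$ and $w_y$ is an upper bound on $\mathbf 1[\,\cdot=y]$.

**The functions $f_y$.** For each $s\in S$ with $c(s,y)>0$, choose a literal $\lambda(s,y)\in A_s$ whose opposite is in $A_y$. Define
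$$f_y(t)=\frac{c(t,y)}{2N}+\sum_{s\in S:\ c(s,y)>0}\Big(1-\frac{c(s,y)}{2N}\Big)\,e_s(t)\,\iota_{\lambda(s,y)}(t).$$
There are three cases.

- If $t\in S$, only the term $s=t$ of the sum can be nonzero. Hence $f_y(t)=\mathbf 1[c(t,y)>0]$.
- If $t\notin S$ and $c(t,y)=0$, then $A_t$ contains none of the literals $\lambda(s,y)$. Hence $f_y(t)=0$.
- If $t\notin S$ and $c(t,y)>0$, then $f_y(t)\le\frac12+R\eta\le1$, because $c(t,y)\le N$.

So $f_y(t)\le\mathbf 1[c(t,y)>0]$ for all $t$. Every term of the sum is nonnegative, and therefore
$$\sum_yp_yf_y(t)=I_t\quad(t\in S),\qquad\qquad\sum_yp_yf_y(t)\ge\frac{J_t}{2N}\quad(t\notin S). \tag{4}$$

**The functions $w_y$.** We again distinguish three cases.

(a) Suppose $y\notin S$. Since $y\notin S_1$, it has a literal $\lambda_y\in A_y$ that does not win. Set $w_y=e_y\,\iota_{\lambda_y}$. Since $y\notin S_2$,
$$p_y\le\frac{a_{\lambda_y}}{4N}\le\frac{a_{\bar\lambda_y}}{4N}\le\frac{J_y}{4N}. \tag{5}$$

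(b) Suppose $y\in S$ and $p_y\le2H$. Set $w_y=e_y$.

(c) Suppose $y\in S$ and $p_y>2H$. Then $J_y\ge I_y\ge p_y-H>p_y/2$. Hence some $\lambda_y\in A_y$ has $a_{\bar\lambda_y}>p_y/(2N)$. Set $w_y=e_y\,\iota_{\lambda_y}$. For every $t$,
$$p_y\,\iota_{\lambda_y}(t)\le2N\,a_{\bar\lambda_y}\,\iota_{\lambda_y}(t)\le2NJ_t. \tag{6}$$

In all three cases $w_y\ge0$ and $w_y(y)=1$. It follows that $g_y=1-w_y+f_y\le\ell(\cdot,y)$.

**Admissibility.** We have $c(\cdot,y)=\sum_{\lambda\in A_y}\iota_{\bar\lambda}$, so each feature $\iota_\lambda$ has coefficient $0$ or $1/(2N)$ in $g_y$. Every other feature receives at most $R+1$ contributions, each of magnitude at most $\eta$. Since $(R+1)\eta\le1/6$, the function $g_y$ is admissible.

**The average on $S$.** For $t\in S$ we have $w_y(t)=\mathbf 1[y=t]$. By (4),
$$\sum_yp_yg_y(t)=1-p_t+I_t=\ell(t,p)\ge\ell^*(p).$$

**The average outside $S$.** Fix $t\notin S$ and split $\sum_yp_yw_y(t)$ into three parts.

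- The term $y=t$ equals $p_t$, which is at most $J_t/(4N)$ by (5).
- The terms with $y\notin S$ and $y\ne t$ sum to at most $\eta\sum_{y\notin S}p_y\iota_{\lambda_y}(t)$. Group them by the literal $\lambda_y$, which does not win. The group of a literal $\lambda$ has mass at most $a_\lambda\le a_{\bar\lambda}$, and it contributes only if $\lambda\in A_t$. This part is at most $\eta J_t\le J_t/(12N)$.
- Each term with $y\in S$ is at most $2\eta H$ in case (b), and at most $2\eta NJ_t$ in case (c) by (6). This part is at most $2R\eta(H+NJ_t)\le H+J_t/(6N)$.

Since $\frac14+\frac1{12}+\frac16=\frac12$, we obtain
$$\sum_yp_yw_y(t)\le H+\frac{J_t}{2N}.$$
Together with (4), this gives $\sum_yp_yg_y(t)\ge1-H=\ell^*(p)$. ∎

**Theorem 3.** *If Assumption 1 holds and $K\le\bar K$, then the surrogate (2) embeds the conflict loss.*

*Proof.* Each $\psi_y$ is finite and nonnegative. It is the partial minimum of a polyhedral convex function, so it is polyhedral. The map $\varphi$ is injective because $q>b$, so distinct polynomials differ at some point.

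We first check the values at the embedded points. Taking $\mu$ to be the point mass at $t$ gives $\psi_y(\varphi(t))\le\ell(t,y)$. For the reverse inequality, let
$$\bar e_t=\frac1q\sum_{\xi\in\mathbb F_q}h_{\xi,P_t(\xi)}.$$
This function equals 1 at $t$ and is at most $b/q\le1/2$ at every other label. Hence $\ell(t,y)(2\bar e_t-1)$ equals $\ell(t,y)$ at $t$ and is nonpositive elsewhere. Its feature coefficients lie between $0$ and $4/q\le1/2$, so it is admissible. Lemma 1 gives $\psi_y(\varphi(t))\ge\ell(t,y)$.

Next fix $p$, take the functions $g_y$ of Lemma 3, and let $\tilde g=\sum_yp_y\tilde g_y$. This affine function is at least $\ell^*(p)$ at every $\varphi(t)$, and hence on their convex hull. Its linear coefficients have magnitude at most $1/2$. Thus $\tilde g(u)\ge\ell^*(p)-D(u)/2$ for all $u$. By Lemma 1,
$$\psi(u,p)\ge\tilde g(u)+D(u)/2\ge\ell^*(p).$$
Since $\psi(\varphi(t),p)=\ell(t,p)$, the minimum of $\psi(\cdot,p)$ is $\ell^*(p)$. The point $\varphi(t)$ attains it exactly when $t\in\mathsf{Opt}(p)$. ∎

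### 6.3 Theorem 4

**Theorem 4.** *Fix $\varepsilon\in(0,1/2)$. For metric losses with distances in $\{1,2\}$, it is NP-hard to distinguish $\mathsf{CCdim}(\ell)\ge n^{1-\varepsilon}$ from $\mathsf{Edim}(\ell)\le n^\varepsilon$. The reduction also outputs a surrogate of the form (2) that embeds $\ell$ in the second case and is not calibrated in the first.*

*Proof.* Let $k=\lceil10/\varepsilon\rceil$, and let $G$ be an instance of Theorem 2 with $\gamma=1/k$. We may assume that $\nu$ exceeds any given constant depending on $\varepsilon$. Smaller instances can be solved by enumeration and replaced by a fixed large edgeless or complete graph. The loss $\ell=\ell_{G,k}$ satisfies Assumption 1 and can be computed in polynomial time.

We first verify the value of $K$ in (3). Given a full assignment, let $U_j$ be the set of vertices $v$ such that $X_{j,v}$ is true and $X_{j,w}$ is false for every neighbor $w$ of $v$. Each $U_j$ is independent. The satisfied labels are the blank label and the tuples in $U_1\times\dots\times U_k$, so $K\le\alpha(G)^k+1$. Equality is attained by making $X_{j,v}$ true exactly when $v$ lies in a fixed maximum independent set.

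Build the surrogate (2) with $\bar K=\nu+1$. This takes polynomial time and does not require knowing $\alpha(G)$. By (1), its dimension is $O_\varepsilon(\nu^9\log^2\nu)$. For large $\nu$ this is at most
$$\nu^{10}\le n^{10/k}\le n^\varepsilon.$$

If $\alpha(G)\le\nu^{1/k}$, then $K\le\bar K$. By Theorem 3 the surrogate embeds $\ell$, so $\mathsf{Edim}(\ell)\le n^\varepsilon$.

If $\alpha(G)\ge\nu^{1-1/k}$, then Proposition 1 gives $\mathsf{CCdim}(\ell)\ge\nu^{k-1}$. Since $n\le2\nu^k$ and $k\varepsilon\ge10$,
$$n^{1-\varepsilon}\le2\nu^{k-10}\le\nu^{k-1}.$$
In this case the surrogate has dimension less than $\mathsf{CCdim}(\ell)$, so it is not calibrated. ∎

### 6.4 Proposition 2

**Proposition 2.** *Unless P = NP, no polynomial-time algorithm always returns (1) a number in $[\mathsf{CCdim}(\ell),\,n^{1-\varepsilon}\mathsf{Edim}(\ell)]$, or (2) a calibrated convex surrogate of dimension at most $n^{1-\varepsilon}\mathsf{Edim}(\ell)$. (3) Checking calibration is coNP-hard. (4) Unless NP = coNP, no short, efficiently checkable certificates separate $\mathsf{Edim}(\ell)\le n^\varepsilon$ from $\mathsf{CCdim}(\ell)\ge n^{1-\varepsilon}$ by certifying the former.*

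*Proof.* For part 1, apply Theorem 4 with $\varepsilon/3$. In its first case, $\hat d\ge n^{1-\varepsilon/3}$. In its second case, $\hat d\le n^{1-2\varepsilon/3}$. So $\hat d$ distinguishes the two cases.

For part 2, the dimension of the returned surrogate would be such a number $\hat d$.

For part 3, the surrogate output by the reduction is calibrated exactly on the no-instances of an NP-hard problem.

For part 4, composing the certificates with the reduction would certify the no-instances of an NP-complete problem. This gives NP = coNP. ∎

### 6.5 Theorem 5

**Theorem 5.** *For every family of partial assignments to $N$ variables over any finite alphabet, $K-1\le\mathsf{CCdim}(\ell^\perp)\le K+N$.*

*Proof.* The lower bound is Proposition 1. We construct a surrogate for the upper bound.

**The surrogate.** Identify the labels with $1,\dots,n$ and let $v_t=(1,t,\dots,t^{K-1})\in\mathbb R^K$. Any $K$ of these vectors are linearly independent. Fix a $C^2$ function $\beta:\mathbb R\to[0,1]$ with $\beta(0)=1$ that vanishes outside $[-1/4,1/4]$. For $x\in\mathbb R^N$, define
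$$\chi_t(x)=\prod_{(i,\sigma)\in A_t}\beta(x_i-\sigma),\qquad F_y(x)=\sum_{t\in\mathcal Y}\big(1-\ell(t,y)\big)\,\chi_t(x)\,v_t.$$
Let $\mathcal C=[1,m]^N\times\{z\in\mathbb R^K:\|z\|_2\le1\}$, and let
$$Q_y(x,z)=\|x\|_2^2+\|z-\kappa F_y(x)\|_2^2.$$
As $\kappa\to0$, the Hessian of $Q_y$ tends to twice the identity, uniformly on the compact set $\mathcal C$. Fix $\kappa>0$ so small that every $Q_y$ is strongly convex on $\mathcal C$ and $\|\kappa F_y(x)\|_2\le1$ on $[1,m]^N$.

Let $\Lambda>0$ bound all the derivatives $|\partial Q_y/\partial x_i|$ on $\mathcal C$. The surrogate is
$$\psi_y(x,z)=\sum_{(i,\sigma)\in A_y}|x_i-\sigma|+\frac{\delta}{2\Lambda}\,Q_y(x,z).$$
It is nonnegative and strongly convex, and its dimension is $K+N$.

**The minimizer.** Fix $p$ and let $(x^*,z^*)$ be the unique minimizer of the risk. Define the gain of a prediction $t$ as $\Gamma_t=1-\ell^\perp(t,p)$. Then $\Gamma_\perp=\delta$. For a label $t$ we have $\Gamma_t=p_t-I_t$, where $I_t$ is the mass of the labels that conflict with $t$. Minimizing over $z$ gives
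$$z^*=\kappa\sum_yp_yF_y(x^*)=\kappa\sum_{t\in\mathcal Y}\Gamma_t\,\chi_t(x^*)\,v_t. \tag{7}$$

We claim that every label $t$ with $\Gamma_t\ge\delta$ has $\chi_t(x^*)=1$. Take $(i,\sigma)\in A_t$. The labels that give variable $i$ the value $\sigma$ have mass at least $p_t$. Those that give it another value have mass at most $I_t$.

Replace $x_i^*$ by $\sigma$. This lowers the absolute-value part of the risk by at least $\delta|x_i^*-\sigma|$. It raises the remaining part by at most $\frac\delta2|x_i^*-\sigma|$. By optimality $x_i^*=\sigma$, which proves the claim.

**The link.** Given $(x,z)$, round each coordinate of $x$ to a nearest integer, with a fixed rule for ties. Let $T(x)$ be the set of labels satisfied by the resulting full assignment. Then $|T(x)|\le K$.

Let $(s_t)_{t\in T(x)}$ be the unique least-squares coefficients of $z/\kappa$ with respect to the vectors $(v_t)_{t\in T(x)}$. Put $s_\perp=\delta$. The link outputs a prediction in $T(x)\cup\{\perp\}$ with the largest score $s_t$.

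**Calibration.** Suppose $\|x-x^*\|_\infty<1/4$. If $\chi_t(x^*)\ne0$, then $|x_i-\sigma|<1/2$ for all $(i,\sigma)\in A_t$, so $t\in T(x)$. By (7), the scores at $(x,z^*)$ are
$$s_t^*=\Gamma_t\,\chi_t(x^*)\quad(t\in T(x)),\qquad s_\perp^*=\delta.$$

By the claim, every label with $\Gamma_t\ge\delta$ lies in $T(x)$ and has score $\Gamma_t$. Every other label in $T(x)$ has score at most $\max(\Gamma_t,0)<\delta$. The maximizers of $s^*$ are therefore exactly the elements of $\mathsf{Opt}(p)$.

There are finitely many possible sets $T(x)$, and for each of them the scores are continuous in $z$. Hence the link outputs an optimal prediction throughout some neighborhood of $(x^*,z^*)$ in $\mathcal C$. By strong convexity, the risk outside this neighborhood exceeds its minimum by a positive constant. This is the condition of Definition 1. ∎

### 6.6 Proposition 3

**Proposition 3.** *Deciding whether $\mathsf{CCdim}(\ell)\le d$ is co-W[1]-hard with parameter $d$.*

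*Proof.* In the Multicolored Clique problem, the input is a $k$-partite graph with classes $V_1,\dots,V_k$. The question is whether it has a clique with one vertex in each class. This problem is W[1]-hard with parameter $k$ (Fellows et al., 2009). We may assume that $k\ge2$, that the graph has an edge, and that each class is identified with $[m]$.

Use one variable for each class, so $N=k$. For each edge between $\sigma\in V_i$ and $\sigma'\in V_j$, create $k+2$ labels carrying the partial assignment $\{(i,\sigma),(j,\sigma')\}$. A full assignment selects one vertex from each class. Thus $K$ is $k+2$ times the largest number of edges spanned by such a selection. Set
$$d=(k+2)\binom k2-2.$$

If there is a multicolored clique, then $K=d+2$. Theorem 5 gives $\mathsf{CCdim}(\ell^\perp)\ge d+1$.

Otherwise $K\le(k+2)\big(\binom k2-1\big)=d-k$. Theorem 5 gives $\mathsf{CCdim}(\ell^\perp)\le K+k\le d$.

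The reduction runs in polynomial time, and $d$ depends only on $k$. ∎
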